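\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Lf}{L_{\mathrm{fix}}}
\newcommand{\Lp}{L_{\mathrm{poly}}}
\newcommand{\Lc}{L_{\mathrm{cvx}}}
\newcommand{\La}{L_{\mathrm{all}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Scaling Law for Piecewise Linear Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Ma, Ma and Li proposed a scaling law for forecasting in which a model is affine on each of $N$ regions of an intrinsic space with covariance spectrum $j^{-\alpha}$. Their formula comes from one-sided estimates. We determine the true law when the intrinsic coordinates are independent and log-concave. If the look-back window has intrinsic dimension $d$ and the predicted window has dimension $q$, the optimal worst-case excess loss has order
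\[
\min(q,d)\,d^{-\alpha}+\min(q,\log N)\,(\log N)^{1-2\alpha},
\]
uniformly in $d$, $q$ and $N$. For Gaussian inputs we find the exact constants of both terms, when $q$ is fixed and when $q/\log N\to\infty$. In the second case, even regions of arbitrary shape chosen with knowledge of the target cannot improve the constant. As a consequence, the optimal look-back dimension has order $(\log N)^{2-1/\alpha}$ for short predictions and rises to $(\log N)^2$ for long ones. The lower bounds rest on a distribution-free decomposition that reduces piecewise affine approximation to quantization.
\end{abstract}

\section{Introduction}

Anyone who trains a forecasting model must decide how much history to give it. Shi, Ma, Ma and Li~\cite{shi} explained this choice by a scaling law. They represent the past by a vector with Zipf covariance spectrum $\lambda_j\approx\lambda_0j^{-\alpha}$, assume that the ideal forecast and its derivative are Lipschitz, and treat a model as a map that is affine on each of $N$ regions. With $D$ samples and look-back dimension $d$, their main formula is, omitting constants,
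\begin{equation}\label{eq:old}
\text{loss}\approx d^{1-\alpha}+d^2N^{-4/d}+Nd/D .
\end{equation}
With unlimited data, its minimum over $d$ has order $(\log N/\log\log N)^{1-\alpha}$. For Gaussian inputs and an optimized partition they replace the middle term by $d^{2-2\alpha}N^{-4/d}$, which suggests that a model of fixed size could exploit an arbitrarily long history.

\textbf{These expressions come with no lower bounds}, so they do not tell us the best achievable loss or the horizon needed to reach it. In this work we answer both questions for inputs with independent log-concave coordinates. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove matching upper and lower bounds in horizon, model size and prediction length (Theorem~\ref{thm:order}). For a fixed prediction length the best loss has order $(\log N)^{1-2\alpha}$. The same law holds for learned polyhedral regions with polylogarithmically many facets. It is attainable from $D\ge N^{\varepsilon}$ samples.
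\item[2.] For Gaussian inputs we find the exact constants for short and for long predictions (Theorem~\ref{thm:exact}). For long predictions the lower bound covers every piecewise affine model. It follows from a converse to the quantization bound of~\cite{shi} that holds for every bounded input law (Theorem~\ref{thm:converse}).
\item[3.] We determine the optimal horizon, including its dependence on the prediction length, which~\cite{shi} left open (Corollary~\ref{cor:horizon}).
\end{itemize}
One consequence is that \textbf{no horizon compensates for a small model}. Every model with $N$ convex regions, including every ReLU network with $N$ activation regions, has worst-case excess loss at least $c(\log N)^{-2\alpha}$.

\section{Related Work}

\subsection{Time Series Forecasting}
We take from~\cite{shi} the intrinsic space, the smoothness assumptions, the piecewise affine model and the split into Bayesian and approximation loss. The same split was later applied to context length in language models~\cite{entropy}. Recent studies consider scaling laws for forecasting foundation models~\cite{dai} and the use of long windows to identify the generating process~\cite{butera}.

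\subsection{Scaling Law and Related Theory}
Sharma and Kaplan~\cite{sharma} used piecewise linear approximation to explain the exponent $4/d$, and~\cite{shi} estimates the prefactor by Zador's formula~\cite{zador}. That formula concerns fixed $d$ and $N\to\infty$, whereas the optimal $d$ turns out to be much larger than $\log N$. For infinite-dimensional Gaussian measures, Luschgy and Pag\`es~\cite{lp} proved that the quadratic quantization error is given by reverse water-filling, and Dereich~\cite{dereich} treated other moments. Together with Taylor's formula, these results give the upper bound of order $(\log N)^{2-2\alpha}$ in Theorem~\ref{thm:exact}(b). We show that this bound is exact for long predictions and too large by a factor of order $\log N$ for short ones.

Work on operator learning measures complexity by samples~\cite{amp,liu} or bits~\cite{lanthaler}. The closest result is Liu's~\cite{liu} sharp squared risk $\min(q,\log D)(\log D)^{-1-\alpha}$ for Lipschitz maps and unrestricted models. Liu identified a transition at logarithmic output dimension, and our Proposition~\ref{prop:bayes} uses the same rank bound on the derivative. Our constraint is different: a region can have any shape and carries an affine map with unrestricted real coefficients.

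We also borrow several techniques. The random partition for the exact constants is the Poisson representation of Li and El Gamal~\cite{li}. Random polynomials are used as hard instances by Bizeul and Klartag~\cite{bk}. Lemma~\ref{lem:diffuse} is an elementary relative of low-entropy measure decompositions such as Eldan's~\cite{eldan}.

\section{Theory for a Sharp Scaling Law}

\subsection{Forecasting in Intrinsic Space}
The whole past is a random vector $X\in\ell^2$. A look-back horizon $H$ reveals its first $d=d_I(H)$ coordinates, written $X_{\le d}$. The next $S$ frames form a vector $Y\in\R^q$, where $q=d_I(S)$. The ideal forecast is $F(X)=\E[Y\mid X]$. We state all results in terms of $d$ and $q$.

\subsection{Formulation}

\subsubsection{Intrinsic Space}
We make two assumptions.
\begin{itemize}
\item[1.] \textbf{Zipf distribution.} $X_j=\sqrt{\lambda_j}\,\xi_j$, where $\lambda_j=\lambda_0j^{-\alpha}$ and $\alpha>1$. The $\xi_j$ are independent and log-concave, with mean $0$ and variance $1$.
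\item[2.] \textbf{Smoothness.} $F$ belongs to the class $\cF_q$ of differentiable maps $\ell^2\to\R^q$ with
\[
|F(0)|\le K_0,\qquad \|F'(x)\|_\op\le K_1,\qquad \|F'(x)-F'(y)\|_\op\le K_2|x-y|.
\]
\end{itemize}
Independence and log-concavity are additions to the assumptions of~\cite{shi}. They allow the uniform law on a box, which has bounded support, and the Gaussian law used in Appendix~D of that paper.

The constants $\lambda_0,K_0,K_1,K_2$ are positive and fixed. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2$ norm, $\wedge$ for the minimum, and
\[
n=\log N,\qquad N\ge3 .
\]
Constants $c,C$, and those implied by $\asymp$, never depend on $d$, $q$, $N$ or the laws of the $\xi_j$.

\subsubsection{Loss: Overall}
Let $\cP$ be a partition of $\R^d$ into at most $N$ Borel regions. Its excess loss is
\[
L(F,\cP)=\inf\big\{\E|F(X)-g(X_{\le d})|^2:\ g\text{ is affine on each region of }\cP\big\}.
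\]
The map $F_d(x)=\E F(x,X_{>d})$ satisfies the same derivative bounds as $F$. By orthogonality,
\[
L(F,\cP)=\underbrace{\|F-F_d\|^2}_{\text{Bayesian loss}}+\underbrace{\inf_g\|F_d-g\|^2}_{\text{approximation loss}} .
\]
The partitions analyzed in~\cite{shi} depend on the input law but not on $F$. We allow such a partition to be random, and define
\[
\Lf=\inf_{\text{random }\cP}\ \sup_{F\in\cF_q}\E L(F,\cP).
\]
A trained model may also learn its regions. We therefore consider $\sup_{F\in\cF_q}\inf_{\cP}L(F,\cP)$ as well, and denote it by
\begin{itemize}
\item $\Lp$ if each region is an intersection of at most $n^a$ half-spaces, for a fixed $a\ge1$ (this includes oblique decision trees of depth $n^a$);
\item $\Lc$ if the regions are convex (this includes the activation regions of any ReLU network);
\item $\La$ if the regions are arbitrary Borel sets.
\end{itemize}
Clearly $\La\le\Lc\le\Lp$ and $\La\le\Lf$. Lower bounds on these quantities hold for any amount of training data.

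\subsubsection{Bayesian Loss}
Put
\[
B_d=K_1^2\sum_{j=d+1}^{d+q}\lambda_j\asymp(q\wedge d)\,d^{-\alpha}.
\]
\begin{proposition}\label{prop:bayes}
We have $B_d\le\sup_{F\in\cF_q}\|F-F_d\|^2\le12B_d$. For Gaussian inputs the supremum equals $B_d$.
\end{proposition}
\begin{proof}
The Poincar\'e inequality (F1) of Appendix~\ref{app:facts} gives $\|F-F_d\|^2\le12\sum_{j>d}\lambda_j\E|\partial_jF|^2$, with $1$ in place of $12$ for Gaussian inputs. Each $|\partial_jF|^2$ is at most $K_1^2$, and their sum is at most $qK_1^2$. Hence the weighted sum is at most $B_d$. The map $F(x)=K_1(x_{d+1},\dots,x_{d+q})$ has Bayesian loss $B_d$.
\end{proof}

\subsubsection{Approximation Loss: Two Cases}
The approximation loss behaves differently for short predictions ($q\le n$) and long predictions ($q\ge n$). One formula covers both.

\begin{theorem}[Scaling law]\label{thm:order}
Fix $a\ge1$. For all $d,q\ge1$ and $N\ge3$,
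\[
\Lf\asymp\Lp\asymp(q\wedge d)\,d^{-\alpha}+(q\wedge\log N)(\log N)^{1-2\alpha}.
\]
The upper bound is attained by a deterministic partition into boxes. Moreover,
\[
\Lc\ge c\,(q\wedge d)\,d^{-\alpha}+c\,(q\wedge\log N)(\log N)^{-2\alpha}.
\]
\end{theorem}

\begin{theorem}[Exact constants]\label{thm:exact}
Let the inputs be Gaussian and let $N\to\infty$. The following hold uniformly in $d\ge1$.
\begin{itemize}
\item[(a)] If $q$ is fixed, then
\[
\Lf\sim K_1^2\sum_{j=d+1}^{d+q}\lambda_j+\frac{\alpha\,qK_2^2\lambda_0^2}{2\alpha-1}\Big(\frac{2\log N}{\alpha}\Big)^{1-2\alpha}.
\]
\item[(b)] If $q/\log N\to\infty$, then
\[
\Lf\sim\Lc\sim\La\sim K_1^2\sum_{j=d+1}^{d+q}\lambda_j+\frac{\alpha^2K_2^2\lambda_0^2}{4(\alpha-1)^2}\Big(\frac{2\log N}{\alpha}\Big)^{2-2\alpha}.
\]
\end{itemize}
\end{theorem}

The intuition is that $N$ regions can reduce the variance of about $n$ coordinates to about $n^{-\alpha}$. A region then has squared radius $n^{1-\alpha}$, and Taylor's formula gives loss $n^{2-2\alpha}$. For a single output, however, the quadratic remainder is nearly constant on the region, and the intercept absorbs it. Only its variance, of order $n^{1-2\alpha}$, remains. About $n$ outputs are needed to restore the Taylor bound.

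The difficulty in the lower bounds is that a region can be thin or disconnected, so that affine functions on it imitate nonlinear ones. We remove this effect by cutting each region into $e^{o(n)}$ pieces, a step that needs no assumption on the input law. For a random vector $z$, let $e_4(N)$ be the infimum of $\E|z-\hat z|^4$ over functions $\hat z$ of $z$ with at most $N$ values.

\begin{theorem}[Converse to the quantization bound]\label{thm:converse}
Let $m\to\infty$ and $q/m\to\infty$. There are quadratic maps $Q:\R^m\to\R^q$ with $1$-Lipschitz derivative such that, uniformly over $N$ and over all random vectors $z$ in the unit ball of $\R^m$,
\[
\tfrac14e_4\big(Ne^{2m^{5/6}}\big)-o(1)\le\inf_g\E|Q(z)-g(z)|^2\le\tfrac14e_4(N).
\]
Here $g$ ranges over all maps that are affine on each region of some Borel partition with at most $N$ regions.
\end{theorem}

The upper bounds of Theorems~\ref{thm:order} and~\ref{thm:exact} are proved in Appendix~\ref{app:upper}. The lower bounds and Theorem~\ref{thm:converse} are proved in Appendices~\ref{app:lower} and~\ref{app:exact}.

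\subsubsection{Dataset Size}
The law is attainable from data, and the term $Nd/D$ of~\eqref{eq:old} can be avoided even when $N$ is a large power of $D$.

\begin{proposition}\label{prop:data}
Suppose that the input law is known and that we observe $D$ independent copies of $(X_{\le d},Y)$, where $\E[|Y-F(X)|^2\mid X]\le\sigma^2$. Fix $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $D\ge(1+\sigma^2)N^{1+\varepsilon}$, some estimator with at most $N$ affine pieces has worst-case expected excess loss at most $(1+o(1))\Lf$ as $N\to\infty$.
\item[(b)] If $D\ge(1+\sigma^2)N^{\varepsilon}$, the same holds with the bound $C_\varepsilon\Lf$.
\end{itemize}
\end{proposition}

\subsection{Optimal Horizon for Each Prediction Length}
A model can ignore coordinates, so $\Lf=\Lf(d)$ is nonincreasing in $d$. We define the optimal horizon by the point of saturation: $d^*$ is the least $d$ with $\Lf(d)\le2\inf_{d'}\Lf(d')$.

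\begin{corollary}\label{cor:horizon}
We have
\[
d^*\asymp\begin{cases}
(\log N)^{2-1/\alpha},& q\le\log N,\\
q^{1/\alpha}(\log N)^{2-2/\alpha},&\log N\le q\le(\log N)^2,\\
(\log N)^2,& q\ge(\log N)^2 .
\end{cases}
\]
For Gaussian inputs and fixed $q$, as $N\to\infty$,
\[
d^*\sim\Big(\frac{(2\alpha-1)K_1^2}{\alpha K_2^2\lambda_0}\Big)^{1/\alpha}\Big(\frac{2\log N}{\alpha}\Big)^{2-1/\alpha}.
\]
\end{corollary}

For small models,~\cite{shi} predicts the order $(\log N)^{1+1/\alpha}$. At fixed $q$ this agrees with the corollary only when $\alpha=2$. Our partitions cut only $O(\log N)$ coordinates, so \textbf{most of the useful history enters through the linear coefficients}. Proposition~\ref{prop:data} and Corollary~\ref{cor:horizon} are proved in Appendix~\ref{app:horizon}.

\section{Discussion and Conclusion}

\subsection{Limitation and Discussion}
For learned convex regions with arbitrarily many facets and $q=O(\log N)$, our bounds on the model-size term differ by a factor $\log N$. We have not closed this gap. Some restriction on learned regions is necessary for fixed $q$, since cutting along level sets of $F_d$ makes the approximation loss polynomially small in $N$. The exact constant between the two regimes of Theorem~\ref{thm:exact} also remains open.

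Our results are theoretical and concern the worst case over $\cF_q$. We count independent samples and assume a known input law. We do not treat the very scarce regime $D=N^{o(1)}$. The rise of the loss at long horizons observed in~\cite{shi} concerns particular training procedures and is compatible with our results.

\subsection{Conclusion}
We have proved a two-sided scaling law for piecewise affine forecasting, with exact constants for Gaussian inputs. The logarithm of the number of regions sets both the attainable loss and the useful horizon. The prediction length begins to lengthen that horizon once its intrinsic dimension exceeds $\log N$.

\appendix

\section{Standard facts}\label{app:facts}

\begin{itemize}
\item[(F1)] A log-concave law on $\R$ with variance $v$ has density at most $v^{-1/2}$ and absolute central moments at most $C_pv^{p/2}$~\cite{lv}. A product of such laws with variances $v_j$ satisfies $\Var f\le12\sum_jv_j\E(\partial_jf)^2$, by~\cite{bobkov} and tensorization. For Gaussians, $12$ can be replaced by $1$.
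\item[(F2)] Log-concavity is preserved by linear maps and by conditioning on convex sets. A log-concave density $f$ on $\R^r$ with mean $\bar w$ satisfies $f(\bar w)\ge e^{-r}\sup f$~\cite{fradelizi}.
\item[(F3)] For independent standard normals $g_i$, weights $w_i\ge0$ and $t>0$, we have $\Pp(\sum w_ig_i^2\le\sum w_i-t)\le\exp(-t^2/(4\sum w_i^2))$~\cite[Lemma~1]{lm}.
\item[(F4)] If $G$ is a centered Gaussian vector and $G'$ is independent of it, then $\Pp(|G+G'|\le t)\le\Pp(|G|\le t)$~\cite{anderson}.
\item[(F5)] Let $J:\R^{m\times m}\to\R^q$ have independent $\mathcal N(0,1/q)$ entries, with $q/m\to\infty$. For each $\eta>0$, with probability tending to $1$, $\big||JA|^2-|A|^2\big|\le\eta|A|^2$ for all $A$ of rank at most $2$~\cite[Theorem~2.3]{cp}.
\end{itemize}
Since $(q\wedge d)d^{-\alpha}$ is decreasing in $d$, for every fixed $C_0$ we also have
\begin{equation}\label{eq:smalld}
(q\wedge n)\,n^{1-2\alpha}=O(n^{1-\alpha}B_d)\qquad\text{uniformly in }q\text{ and }d\le C_0n .
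\end{equation}

\section{Details about the upper bounds}\label{app:upper}

\subsection{A partition into boxes}\label{app:boxes}
We show that the approximation loss can be made at most $C(q\wedge n)n^{1-2\alpha}$. With Proposition~\ref{prop:bayes}, this gives the upper bounds of Theorem~\ref{thm:order}.

Let $m=\lfloor c_0n\rfloor$, where $c_0$ is a small constant. If $m=0$, one region suffices. Otherwise cut each axis $j\le m\wedge d$ into intervals of length $\sqrt{\lambda_m}$, and leave the other axes uncut. Keep the cubes that meet the ellipsoid $\sum_{j\le m\wedge d}x_j^2/\lambda_j\le2m$.

In the coordinates $x_j/\sqrt{\lambda_j}$, each kept cube has sides at most $1$, so it lies in the ball of radius $3\sqrt m$. Its volume is at least $(m!/m^m)^{\alpha/2}\ge e^{-\alpha m/2}$. A ball of radius $r$ has volume at most $e^{\pi r^2}$ in every dimension, so at most $e^{Cm}$ cubes are kept.

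Given the first $j-1$ intervals of a kept cube, its possible $j$-th intervals form one interval, whose complement is two half-lines. The discarded set therefore splits into at most $2me^{Cm}$ boxes. For small $c_0$ there are at most $N$ boxes in total, each defined by at most $2m\le n$ half-spaces.

By (F1) and Rosenthal's inequality, the discarded set has probability $O(m^{-p})$ for every $p$. Predicting $F_d(0)$ there costs $O(m^{-2\alpha})$, by Cauchy--Schwarz.

On a kept cube, the conditional law is a log-concave product with variances at most $\delta_j=\lambda_j\wedge\lambda_m$, and $\sum_j\delta_j\le Cm^{1-\alpha}$. Let $\bar x$ be its mean, and let $R$ be $F_d$ minus its first-order Taylor polynomial at $\bar x$. Each component satisfies $|\nabla R_i(x)|\le K_2|x-\bar x|$, and $|R(x)|\le K_2|x-\bar x|^2/2$. By (F1),
\[
\E|R-\E R|^2\le\min\Big\{12q\lambda_mK_2^2\sum_j\delta_j,\ C\Big(\sum_j\delta_j\Big)^2\Big\}\le C(q\wedge m)m^{1-2\alpha}.
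\]
Adding $\E R$ to the Taylor polynomial gives the required affine map. \qed

\subsection{A random partition for Gaussian inputs}
Put
\[
m_*=\frac{2n}{\alpha},\qquad\theta=\lambda_0m_*^{-\alpha},\qquad\Sigma_p=\frac{p\alpha}{p\alpha-1}\,m_*\theta^p\quad(p=1,2).
\]
The model-size terms in Theorem~\ref{thm:exact} are $\frac q2K_2^2\Sigma_2$ and $\frac14K_2^2\Sigma_1^2$.

Fix $\varepsilon\in(0,1)$. Let $m=\lfloor(1-\varepsilon)m_*\rfloor$ and $\delta_j=\lambda_j\wedge\lambda_m$, so that $\sum_{j\ge1}\delta_j^p\sim(1-\varepsilon)^{1-p\alpha}\Sigma_p$. If $d<m$, the boxes of Appendix~\ref{app:boxes} have approximation loss $o(B_d)$ by~\eqref{eq:smalld}. We may therefore assume $d\ge m$, and we write $X$ for $X_{\le d}$.

Let $\Lambda$ and $\Delta$ be the $d\times d$ diagonal matrices with entries $\lambda_j$ and $\delta_j$. Write $X=U+\Delta^{1/2}g$, with independent $U\sim\mathcal N(0,\Lambda-\Delta)$ and $g\sim\mathcal N(0,I)$. Let $\varrho(u,x)$ be the ratio of the densities of $\mathcal N(u,\Delta)$ and $\mathcal N(0,\Lambda)$ at $x$. Independently of $X$, draw independent copies $U_i$ of $U$ and the arrival times $\tau_i$ of an independent unit-rate Poisson process. Define
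\[
I(x)=\arg\min_{i\ge1}\frac{\tau_i}{\varrho(U_i,x)},\qquad I_N(x)=\arg\min_{i\le N}\frac{\tau_i}{\varrho(U_i,x)},
\]
breaking ties by index. Our regions are the level sets of $I_N$. They are convex polyhedra.

For fixed $x$, the points $(\tau_i/\varrho(U_i,x),U_i)$ form a Poisson process with intensity $dt\otimes\Pp(U\in du\mid X=x)$. Hence $(U_{I(X)},X)$ has the law of $(U,X)$, and $\tau_I/\varrho(U_I,X)$ is a standard exponential variable. Moreover,
\[
\log\varrho(U,X)=\frac12\sum_{j\le m}\log\frac{\lambda_j}{\lambda_m}+\frac12\sum_{j\le m}(\xi_j^2-g_j^2).
\]
The first term is at most $\alpha m/2\le(1-\varepsilon)n$. By chi-square concentration, $\varrho(U_I,X)\le N^{1-\varepsilon/2}$ except with probability $O(e^{-c_\varepsilon n})$. With the same kind of exception, $\tau_N>N/2$ and the exponential variable is at most $N^{\varepsilon/2}/2$. These events imply $\tau_I<\tau_N$. Thus $\Pp(I\ne I_N)=O(e^{-c_\varepsilon n})$.

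The best affine approximation of $F_d$ under $\mathcal N(u,\Delta)$ is
\[
\ell_u(x)=\E F_d(u+\Delta^{1/2}g)+\E F_d'(u+\Delta^{1/2}g)\,(x-u).
\]
If $f(g)=\sum_kf_k$ is a Hermite decomposition, then $\E|\nabla^2f|^2=\sum_kk(k-1)\|f_k\|^2\ge2\sum_{k\ge2}\|f_k\|^2$. For a symmetric matrix with $\|A\|_\op\le K_2$,
\[
|\Delta^{1/2}A\Delta^{1/2}|^2=\sum_{i,j}\delta_i\delta_jA_{ij}^2\le\sum_i\delta_i^2\sum_jA_{ij}^2\le K_2^2\sum_i\delta_i^2 .
\]
Applying these facts to each component shows that the squared error of $\ell_u$ under $\mathcal N(u,\Delta)$ is at most $\frac q2K_2^2\sum\delta_j^2$. By comparison with the Taylor polynomial, it is also at most
\[
\tfrac14K_2^2\,\E|\Delta^{1/2}g|^4\le\tfrac14K_2^2\Big[\Big(\sum\delta_j\Big)^2+2\sum\delta_j^2\Big].
\]
Use $\ell_{U_i}$ on region $i$. We have $|F_d(x)-\ell_u(x)|\le C(1+|x|+|u|)$ and $\E\max_{i\le N}|U_i|^4\le Cn^2$. So the event $I\ne I_N$ contributes an amount exponentially small in $n$. Adding Proposition~\ref{prop:bayes} and letting $\varepsilon\to0$ proves all upper bounds in Theorem~\ref{thm:exact}. \qed

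\section{Details about the lower bounds}\label{app:lower}

\subsection{Cutting a region into diffuse pieces}
Write $P_V$ for the orthogonal projection onto a subspace $V$. Call a random vector $y$ in the unit ball of $\R^m$ \emph{diffuse} if
\[
\Pp\big(|\langle y,u\rangle|>m^{-1/3}\big)\le e^{-m^{1/6}}\qquad\text{for every unit vector }u .
\]
If $y'$ is an independent copy, then for fixed $k$ and large $m$,
\begin{equation}\label{eq:overlap}
\E\langle y,y'\rangle^{2k}\le2m^{-2k/3}.
\end{equation}

\begin{lemma}\label{lem:diffuse}
Let $z=(z_1,\dots,z_\beta)$ be any random vector in the unit ball of $(\R^m)^\beta$. There are a Borel set $T$ with $\Pp(z\in T)\ge e^{-m^{5/6}}$ and subspaces $V_b\subset\R^m$ of total dimension at most $m^{2/3}$ such that, conditionally on $z\in T$, each $y_b=P_{V_b^\perp}z_b$ is diffuse.
\end{lemma}
\begin{proof}
Start with the whole ball and with $V_b=\{0\}$. Suppose some $y_b$ is not diffuse under the current conditional law. Then the definition fails for a unit vector $u\perp V_b$. Intersect $T$ with $\{|\langle z_b,u\rangle|>m^{-1/3}\}$ and add $u$ to $V_b$. This step keeps at least a fraction $e^{-m^{1/6}}$ of the probability.

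The chosen vectors are orthonormal in $(\R^m)^\beta$. Every point of $T$ has inner product exceeding $m^{-1/3}$ in absolute value with each of them. By Bessel's inequality, the process stops within $m^{2/3}$ steps.
\end{proof}

We use diffuseness through the following inequality. Let $\Psi$ be a bounded random vector with an independent copy $\Psi'$. Let $P$ be the orthogonal projection of $L^2$ onto a space of scalar functions of dimension at most $r$, acting on each coordinate. Then
\begin{equation}\label{eq:capture}
\|P\Psi\|^2\le\sup_{\dim W\le r}\|P_W\Psi\|^2\le\big(r\,\E\langle\Psi,\Psi'\rangle^2\big)^{1/2}.
\end{equation}
For the first inequality, the values of $P\Psi$ lie in a subspace $W$ of dimension at most $r$, so $P\Psi=PP_W\Psi$. The second is Cauchy--Schwarz applied to $\tr(P_W\E\Psi\Psi^\top)$.

\subsection{Common reductions for Theorem~\ref{thm:order}}
Proposition~\ref{prop:bayes} gives the horizon term, so it remains to prove the model-size term. By monotonicity in $N$, we may assume that $N$ is large. Let $M\in[n,3n]$ be an integer. By~\eqref{eq:smalld}, we may assume $d\ge2M$. Set
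\[
\rho^2=2M\lambda_M\asymp n^{1-\alpha},\qquad z=(X_{M+1},\dots,X_{2M})/\rho .
\]
Markov's inequality gives $\Pp(|z|\le1)\ge1/2$. By (F1), the density of $z$ is at most $(CM)^{M/2}$.

If $\dim V\le M^{2/3}$ and $r\le1$, the set $\{|z|\le1,\ |P_{V^\perp}(z-z_0)|\le r\}$ lies in a product of two balls. Its volume is at most $(Cr/M)^{M/2}$, so its probability is at most $(Cr)^{M/2}$. Taking $r$ to be a small constant $r_1$, we obtain
\begin{equation}\label{eq:spread}
\Pp\big(|P_{V^\perp}(z-z_0)|>r_1\mid z\in T\big)\ge\tfrac12
\end{equation}
for all such $V$, all $z_0$, and all subsets $T$ of the unit ball with probability at least $e^{-2M}$.

Our targets have the form
\begin{equation}\label{eq:target}
F(x)=c\rho^2\chi(|z|)\,Q(z).
\end{equation}
Here $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The map $Q$ is homogeneous of fixed degree, has at most $q$ outputs, and comes from a multilinear map of bounded operator norm. Since $\rho$ is bounded, $F\in\cF_q$ for small $c$.

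Condition on all coordinates outside $z$ and restrict to $|z|\le1$. The law of $z$ is unchanged by the conditioning, and affine maps restrict to affine maps. We obtain a partition of the unit ball into at most $N$ sections. Call a section \emph{heavy} if its probability is at least $1/(4N)$. The heavy sections have total probability at least $1/4$.

\subsection{Fixed partitions and learned polyhedra}
Take $M=\lceil n\rceil$, $p=q\wedge M$ and a fixed integer $k\ge2$. Let $J:(\R^M)^{\otimes k}\to\R^p$ have independent $\mathcal N(0,1/M)$ entries, and put $Q(z)=Jz^{\otimes k}$. A union bound over $\frac1{2(k+1)}$-nets of $k+1$ unit spheres shows that the multilinear norm of $J$ is at most $C_k$ with probability $1-o(1)$. On this event the target~\eqref{eq:target} lies in $\cF_q$.

For a Borel subset $\Omega$ of the unit ball, define
\[
\operatorname{res}(\Omega)=\inf_{\ell\text{ affine}}\E_z\big[|Q(z)-\ell(z)|^2\,1_\Omega(z)\big].
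\]
This quantity is monotone in $\Omega$ and superadditive over disjoint sets.

\begin{lemma}\label{lem:cell}
For large $N$ and every fixed $\Omega$ with $\Pp(z\in\Omega)\ge1/(8N)$,
\[
\Pp_J\Big(\operatorname{res}(\Omega)<c_k\frac pM\,\Pp(z\in\Omega)\Big)\le\exp(-M^{k/2}).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:diffuse}, with one block, repeatedly to the unused part of $\Omega$, until half of its probability is used. This gives at most $2e^{M^{5/6}}$ disjoint pieces, each of probability at least $e^{-M^{5/6}}/(16N)\ge e^{-2M}$.

Condition on one piece, with subspace $V$ and $y=P_{V^\perp}z$. Let $\Pi$ be the projection of $L^2$ onto the orthogonal complement of the affine functions. By~\eqref{eq:overlap}, \eqref{eq:capture} and~\eqref{eq:spread},
\[
\|\Pi y^{\otimes k}\|^2\ge\tfrac12r_1^{2k}-\big(2(M+1)M^{-2k/3}\big)^{1/2}\ge c .
\]
As a random variable in $J$, $\|\Pi Jy^{\otimes k}\|^2$ has the law of $M^{-1}\sum_{l\le p}\sum_is_ig_{il}^2$. Here the $s_i$ are the eigenvalues of $\Pi\mathcal K\Pi$, and $\mathcal K$ is the integral operator with kernel $\langle y,y'\rangle^k$. We have $\sum s_i=\|\Pi y^{\otimes k}\|^2\ge c$, and $\sum s_i^2\le2M^{-2k/3}$ by~\eqref{eq:overlap}. By (F3),
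\[
\Pp_J\big(\|\Pi Jy^{\otimes k}\|^2\le cp/(2M)\big)\le\exp(-c'M^{2k/3}).
\]
The tensor $y^{\otimes k}$ is the projection of $z^{\otimes k}$ onto the fixed subspace $(V^\perp)^{\otimes k}$. So, as functions of $J$, the Gaussian vectors $\Pi Jy^{\otimes k}$ and $\Pi J(z^{\otimes k}-y^{\otimes k})$ are independent. By (F4), the same tail bound holds for $\|\Pi Q\|^2$. A union bound over the pieces and superadditivity finish the proof.
\end{proof}

\textbf{The bound for $\Lf$.} Take $k=2$. The partition is independent of $J$. For each heavy section, with $J$-probability at least $1/2$ we have both $F\in\cF_q$ and $\operatorname{res}(\Omega)\ge c_k\frac pM\Pp(z\in\Omega)$. Average over $J$, the partition and the conditioned coordinates. This gives
\[
\Lf\ge c\rho^4p/M\asymp(q\wedge n)n^{1-2\alpha}.
\]

\textbf{The bound for $\Lp$.} Up to a null set, a heavy section is the intersection of the unit ball with at most $n^a$ half-spaces $\langle u,z\rangle\le t$, where $|u|=1$ and $|t|\le1$. Put $\eta=N^{-2}$. Replace $u$ by a nearest point of a fixed $\eta$-net of the sphere, and replace $t$ by a point of $\eta\mathbb Z\cap[t-3\eta,t-2\eta]$.

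Inside the ball this shrinks the half-space, and the lost part lies in the slab $t-4\eta\le\langle u,z\rangle\le t$. The variable $\langle u,z\rangle$ is log-concave with variance at least $c/M$, so the slab has probability at most $C\sqrt M\eta$. For large $N$, every heavy section therefore contains a rounded set with at least half its probability.

There are at most $\exp(Cn^{a+2})$ rounded sets. Take $k>2a+4$. By Lemma~\ref{lem:cell} and a union bound, there is a single $J$ for which $F\in\cF_q$ and $\operatorname{res}(\Omega)\ge c_k\frac pM\Pp(z\in\Omega)$ for all rounded sets of probability at least $1/(8N)$. This $F$ has loss at least $c\rho^4p/M$ for every allowed partition. \qed

\subsection{Learned convex regions}
Take $p=q\wedge\lceil n\rceil$, $r=\lceil n/p\rceil$ and $M=pr$. Split $z$ into $p$ blocks $z_b$ of size $r$, and let $Q(z)=(|z_b|^2)_{b\le p}$. The associated bilinear map has norm at most $1$. Condition on a heavy section. It is convex, so the conditional law of $z$ is log-concave. By~\eqref{eq:spread} with $V=\{0\}$, we have $\tr\Cov z\ge c$.

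Fix $b$ and a scalar affine function $\ell$. Let $w$ be the projection of $z$ onto the span of block $b$ and the gradient of $\ell$. It has a log-concave density $f$ in some dimension $r'\le r+1$, and $h=|z_b|^2-\ell(z)$ is a convex function of $w$.

Put $t=1/(2r')$, $\bar w=\E w$ and $w_t=(1-t)w+t\bar w$. By (F2),
\[
f(w_t)\ge f(w)^{1-t}f(\bar w)^t\ge e^{-1/2}f(w).
\]
Since $(1-t)^{-r'}\le2$, the density of $w_t$ is at most $4f$. By convexity of $h$,
\[
t\,\tr\Cov z_b=t\big(\E h(w)-h(\bar w)\big)\le\E h(w)-\E h(w_t)\le4\,\E|h(w)-\E h(w)|\le4\|h\| .
\]
Square, sum over $b$ and apply Cauchy--Schwarz. Every affine approximation of $Q$ has conditional squared error at least $c/(pr^2)=cp/M^2$. Hence $\Lc\ge c\rho^4p/M^2\asymp(q\wedge n)n^{-2\alpha}$. This completes the proof of Theorem~\ref{thm:order}. \qed

\section{Details about the exact constants}\label{app:exact}

\subsection{Reduction to quantization}
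Fix the number of blocks $\beta$ and let $m\to\infty$. Call a sequence of linear maps $J$, from symmetric $m\times m$ matrices to Euclidean spaces, \emph{faithful} if
\begin{itemize}
\item[(i)] $|JA|^2=(1+o(1))|A|^2$, uniformly over $A$ of rank at most $2$;
\item[(ii)] $\|P_WJ(yy^\top)\|=o(1)$, uniformly over diffuse $y$ and subspaces $W$ of dimension at most $\beta m+1$.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Let $J$ be faithful. Let $z$ be any random vector in the unit ball of $(\R^m)^\beta$, and let $\cP$ be any partition into at most $N$ Borel regions. For large $m$ there is a function $\hat z$ of $z$, with at most $Ne^{2m^{5/6}}$ values, such that
\[
\E|J(z_bz_b^\top)-g(z)|^2\ge\E|z_b-\hat z_b|^4-o(1)
\]
for every $b$ and every $g$ that is affine on each region. The error term is uniform in $z$, $N$, $\cP$ and $g$.
\end{lemma}
\begin{proof}
In each region, apply Lemma~\ref{lem:diffuse} repeatedly until at most a fraction $1/m$ of the probability is left. This takes at most $\lceil e^{m^{5/6}}\log m\rceil$ pieces. Put $\hat z=0$ on what is left.

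On a piece with subspace $V=\bigoplus_bV_b$, let $\hat z$ be a point nearest to $P_Vz$ in a $1/m$-net of the unit ball of $V$. The net needs at most $(3m)^{m^{2/3}}$ points, which gives the claimed count. On the piece, $|z_b-\hat z_b|\le|y_b|+1/m$.

Condition on the piece, and let $\Pi$ project onto the orthogonal complement of the affine functions. Put $\Phi=J(z_bz_b^\top)$ and $\Psi=J(y_by_b^\top)$. By (i) and polarization, $\langle\Phi,\Psi\rangle$ and $|\Psi|^2$ both equal $|y_b|^4+o(1)$ pointwise. By (ii) and~\eqref{eq:capture}, $\|\Psi-\Pi\Psi\|=o(1)$. Therefore
\[
\|\Pi\Phi\|^2\ge2\,\E\langle\Phi,\Pi\Psi\rangle-\|\Pi\Psi\|^2=\E|y_b|^4+o(1).
\]
Average over the pieces. The leftover contributes at most $1/m$ to $\E|z_b-\hat z_b|^4$.
\end{proof}

\begin{lemma}\label{lem:faithful}
(a) The map $J_0A=A-\frac{\tr A}mI$ is faithful for every fixed $\beta$.

(b) If $\beta=1$ and $q/m\to\infty$, there are faithful maps into $\R^q$.
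\end{lemma}
\begin{proof}
(a) For rank at most $2$ we have $|A-J_0A|^2\le2|A|^2/m$. This gives (i) and reduces (ii) to the identity map. For that map, \eqref{eq:overlap} and~\eqref{eq:capture} give $\|P_W(yy^\top)\|^2=O(m^{-1/6})$.

(b) Take $J$ as in (F5) and fix $\eta\in(0,1)$. Let $s=\lceil m^{7/6}\rceil$. Call points $y_1,\dots,y_s$ of the unit ball \emph{admissible} if $\sum_{i,j}\langle y_i,y_j\rangle^4\le2s$. For such points, let $\Psi$ be the matrix whose $s$ columns are the $y_iy_i^\top$, so that $|\Psi^\top\Psi|^2\le2s$.

Let $\Pi$ be an orthogonal projection of $\R^s$ with kernel of dimension $m+1$. Then
\[
|\Psi|^2-|\Psi\Pi|^2=\tr\big((I-\Pi)\Psi^\top\Psi\big)\le\sqrt{2s(m+1)}=o(s).
\]
The fourth powers of the singular values of $\Psi\Pi$ sum to at most $2s$. By (F3),
\[
\Pp\big(|J\Psi\Pi|^2\le|\Psi\Pi|^2-\eta s\big)\le\exp(-\eta^2qs/8).
\]
Consider the set of pairs consisting of an admissible tuple and a projection $\Pi$. Use the largest Euclidean distance for tuples and the operator norm for projections. By the volume bound for nets, this set contains an $\eta$-net of size $\exp(C_\eta ms)$. Since $q/m\to\infty$, with probability tending to $1$ the displayed event occurs at no point of the net, and the conclusion of (F5) holds. Fix such a $J$.

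By (F5), moving to the nearest point of the net changes $|J\Psi\Pi|$ and $|\Psi\Pi|$ by at most $C\eta\sqrt s$. Also $|J\Psi|^2\le|\Psi|^2+\eta s$. So for large $m$, all admissible tuples and all $\Pi$,
\[
|J\Psi(I-\Pi)|^2=|J\Psi|^2-|J\Psi\Pi|^2\le C\eta s .
\]
Given $W$ of dimension at most $m+1$, choose the kernel of $\Pi$ to contain the row space of $P_WJ\Psi$. Then $|P_WJ\Psi|^2=|P_WJ\Psi(I-\Pi)|^2\le C\eta s$.

Finally, let the $y_i$ be independent copies of a diffuse $y$. By~\eqref{eq:overlap}, the terms with $i\ne j$ in the definition of admissibility have expected sum at most $2s^2m^{-4/3}=o(s)$. So the tuple is admissible with probability $1-o(1)$. Taking expectations gives $\|P_WJ(yy^\top)\|^2\le C\eta+o(1)$. Letting $\eta\to0$ slowly proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take $Q(z)=\frac12J(zz^\top)$, with $J$ from Lemma~\ref{lem:faithful}(b). Its second derivative is $(u,v)\mapsto\frac12J(uv^\top+vu^\top)$, which has norm $1+o(1)$ by (i). Divide $Q$ by this norm. The lower bound is Lemma~\ref{lem:reduce}. For the upper bound, use the first-order Taylor polynomial at each value of a quantizer.
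\end{proof}

\subsection{Reverse water-filling}
From now on the inputs are Gaussian. Fix a large integer $\kappa$ and take an integer $m\sim m_*/\kappa$. In case (a) of Theorem~\ref{thm:exact}, choose $m$ divisible by $2^q$. For $1\le b\le\kappa^2$, let $Z_b=(X_j)_{bm<j\le(b+1)m}$, and let $Z=(Z_b)_b$.

If $d<(\kappa^2+1)m$, the lower bounds of Theorem~\ref{thm:exact} follow from Proposition~\ref{prop:bayes} and~\eqref{eq:smalld}. So assume $d\ge(\kappa^2+1)m$.

Let $\hat Z$ be a function of $Z$ with at most $Ne^{o(n)}$ values, and put $\delta_b=\E|Z_b-\hat Z_b|^2/m$. We claim that
\begin{equation}\label{eq:water}
m\sum_b\delta_b^p\ge(1-\varepsilon_\kappa-o(1))\,\Sigma_p\qquad(p=1,2),
\end{equation}
where $\varepsilon_\kappa\to0$ as $\kappa\to\infty$. The argument is Shannon's converse. Let $v_b=\lambda_{(b+1)m}$. The blocks are independent, and Gaussians maximize entropy for a given second moment. So the mutual informations satisfy
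\[
n+o(n)\ge I(Z;\hat Z)\ge\sum_bI(Z_b;\hat Z)\ge\frac m2\sum_b\log^+\frac{v_b}{\delta_b}.
\]
The function $\delta\mapsto\delta^p+p\theta^p\log^+(v/\delta)$ is minimized at $\delta=v\wedge\theta$. Hence
\[
m\sum_b\delta_b^p\ge m\sum_b(v_b\wedge\theta)^p+p\theta^p\Big(m\sum_b\log^+\frac{v_b}\theta-2n-o(n)\Big).
\]
Divide by $m_*\theta^p$, let $N\to\infty$, and then let $\kappa\to\infty$. The right side converges to
\[
\int_0^\infty(1\wedge t^{-p\alpha})\,dt+p\Big(\int_0^1\alpha\log\frac1t\,dt-\alpha\Big)=\frac{p\alpha}{p\alpha-1},
\]
which proves~\eqref{eq:water}.

\subsection{The extremal targets}
Put $\rho^2=2\E|Z|^2\asymp n^{1-\alpha}$. The event $|Z|>\rho$ has exponentially small probability. As before, condition on the coordinates outside $Z$. Apply Lemma~\ref{lem:reduce} to $Z/\rho$ given $|Z|\le\rho$, and set $\hat Z=0$ off that event. The conclusion of the lemma then holds for $Z$ and $\hat Z$ with error $o(\rho^4)$, uniformly over the conditioning.

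\textbf{Long predictions.} Treat $Z$ as a single block of dimension $\kappa^2m=o(q)$. Let $Q(Z)=\frac12J(ZZ^\top)$, with $J$ from Lemma~\ref{lem:faithful}(b), so that $\|Q''\|_\op\le1+o(1)$. By Lemma~\ref{lem:reduce}, Jensen's inequality and~\eqref{eq:water}, the approximation loss of $Q$ on \emph{every} partition is at least
\begin{equation}\label{eq:long}
\tfrac14(1-\varepsilon_\kappa-o(1))^2\,\Sigma_1^2 .
\end{equation}

\textbf{Short predictions.} Let $\sigma_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_3=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. The $m\times m$ Jordan--Wigner matrices $\Gamma_i=\sigma_3^{\otimes(i-1)}\otimes\sigma_1\otimes I$, for $i\le q$, are symmetric and traceless. They satisfy $(\sum_iu_i\Gamma_i)^2=|u|^2I$. Take independent Haar orthogonal matrices $O_b$, and define
\[
Q_i(Z)=\frac12\sum_bZ_b^\top O_b\Gamma_iO_b^\top Z_b=\frac12\sum_b\big\langle O_b\Gamma_iO_b^\top,\ J_0(Z_bZ_b^\top)\big\rangle .
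\]
Then $\|Q''\|_\op=1$ for every choice of the $O_b$.

The orthogonal group acts irreducibly on traceless symmetric matrices. On that space, $O_b\Gamma_iO_b^\top$ therefore has mean zero and covariance equal to the identity times
\[
\frac{m}{m(m+1)/2-1}=\frac{2+o(1)}m .
\]
For a partition independent of the $O_b$, let $\Pi$ project onto the orthogonal complement of the piecewise affine functions. Lemma~\ref{lem:reduce} with $\beta=\kappa^2$, Jensen's inequality and~\eqref{eq:water} give
\begin{equation}\label{eq:short}
\begin{aligned}
\E_O\|\Pi Q\|^2&=\frac{q(2+o(1))}{4m}\sum_b\|\Pi J_0(Z_bZ_b^\top)\|^2\\
&\ge\frac{q(2+o(1))}{4m}\sum_b\big(m^2\delta_b^2-o(\rho^4)\big)
\ge\frac q2(1-\varepsilon_\kappa-o(1))\,\Sigma_2 .
\end{aligned}
\end{equation}
In the last step we used $\rho^4/m\asymp\Sigma_2$.

\textbf{Adding the horizon term.} Fix $\varepsilon\in(0,1)$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. In either case, put
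\[
G=(1-\varepsilon)K_2\,\chi_0\big(\eta\log(|Z|/r_0)\big)\,Q(Z).
\]
For $\eta\le1$, the first two derivatives of the cutoff have operator norms at most $C\eta/|Z|$ and $C\eta/|Z|^2$. So we can fix $\eta$ and $r_0$, independently of $N$, such that $\|G''\|_\op\le K_2$ and $\|G'\|_\op\le\varepsilon K_1$ for large $N$.

The cutoff equals $1$ when $|Z|\le r_0e^{-1/\eta}$, and $\E|Z|^{2p}=O(n^{p(1-\alpha)})$ for every $p$. Hence $\|G-(1-\varepsilon)K_2Q\|$ decays faster than any power of $n$. Now take
\[
F(x)=G(x)+(1-\varepsilon)K_1(x_{d+1},\dots,x_{d+q}).
\]
Then $F\in\cF_q$ and $F_d=G$. Its Bayesian loss is $(1-\varepsilon)^2B_d$. Up to a negligible error, its approximation loss is at least $(1-\varepsilon)^2K_2^2$ times~\eqref{eq:long} in case (b). In case (a), the same holds with~\eqref{eq:short} on average over the $O_b$. Letting $N\to\infty$, then $\kappa\to\infty$ and $\varepsilon\to0$, completes the proof of Theorem~\ref{thm:exact}. \qed

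\section{Optimal horizon and dataset size deduction}\label{app:horizon}

Let $d<d'$, and let $X'$ be an independent copy of $X$. Given a model on $\R^{d'}$, freeze its coordinates beyond $d$ at those of $X'$. This gives a model on $\R^d$ with a random partition. The vector $\tilde X=(X_{\le d},X'_{>d})$ has the law of $X$, and
\[
\|F(X)-F(\tilde X)\|^2=2\|F-F_d\|^2\le24B_d .
\]
By the triangle inequality,
\begin{equation}\label{eq:freeze}
\sqrt{\Lf(d)}\le\sqrt{\Lf(d')}+\sqrt{24B_d}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
By Theorem~\ref{thm:order}, $L_\infty=\inf_d\Lf(d)$ has order $(q\wedge n)n^{1-2\alpha}$. The inequality $\Lf(d)\le2L_\infty$ requires $B_d\le2L_\infty$. By~\eqref{eq:freeze}, it holds as soon as $B_d\le cL_\infty$. Since $B_d\asymp\min(qd^{-\alpha},d^{1-\alpha})$, we obtain
\[
d^*\asymp\min\big\{(q/L_\infty)^{1/\alpha},\ L_\infty^{-1/(\alpha-1)}\big\},
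\]
which gives the three cases. For Gaussian inputs and fixed $q$, Theorem~\ref{thm:exact}(a) gives $\Lf(d)\sim B_d+L_\infty$ uniformly in $d$. Thus $qK_1^2\lambda_0(d^*)^{-\alpha}\sim L_\infty\sim\frac q2K_2^2\Sigma_2$. Solving for $d^*$ gives the stated constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
(a) At $d_0=\lceil n^{2\alpha/(\alpha-1)}\rceil$ we have $B_{d_0}=O(n^{-2\alpha})=o(L_\infty)$. By~\eqref{eq:freeze}, we may assume $d\le d_0$. Draw a partition $\cP$ that attains $(1+o(1))\Lf$. Let $(\phi_i)$ be an orthonormal basis of its scalar piecewise affine functions, of which there are at most $N(d+1)$. For samples $(x_t,Y_t)$, define
\[
\hat F=\sum_i\phi_i\cdot\frac1D\sum_{t=1}^DY_t\,\phi_i(x_t)\,1\{|x_t|\le n^\alpha\}.
\]
Given $\cP$, the mean of $\hat F$ is the projection of $F_d1\{|x|\le n^\alpha\}$. By the fourth moment bound in (F1), this differs from the projection of $F_d$ by $O(n^{-\alpha})$ in $L^2$.

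Since $\E[|Y|^2\mid X_{\le d}=x]\le\sigma^2+C(1+|x|^2)$, the integrated variance is at most
\[
\frac{N(d+1)(\sigma^2+Cn^{2\alpha})}{D}=O(N^{-\varepsilon/2}).
\]
Both corrections are negligible, because $\Lf\ge cn^{1-2\alpha}$.

(b) For large $N$, apply (a) with $\lceil N^{\varepsilon/2}\rceil$ regions. By Theorem~\ref{thm:order}, this increases $\Lf$ by at most a factor depending on $\varepsilon$. For bounded $N$, use $\hat F=0$.
\end{proof}

\end{document}
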